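# A Short Proof of Uniform Ultimate Boundedness for Adaptive Switching-Gain Robust Control of Euler–Lagrange Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roy, Basu Roy and Kar proposed an adaptive-robust controller for Euler–Lagrange (EL) systems whose gains rise, fall or freeze according to the tracking error. Their main theorem states that the errors and gains are uniformly ultimately bounded (UUB). This note gives a short, self-contained proof under their bounds on the inertia, Coriolis, gravity, friction, disturbance and reference terms. It uses one Lyapunov function that ignores the filtered error inside the boundary layer. The proof needs no prior bound on the gains and no skew-symmetry property, and it covers sliding solutions. It also shows that the tracking errors have an ultimate bound independent of all initial conditions. For the gains, no such bound exists in general.

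**Index Terms.** Adaptive-robust control, Euler–Lagrange systems, dead zone, uniform ultimate boundedness.

## I. Introduction

### A. Background

A unit-vector controller rejects matched uncertainty when its gain exceeds a bound on that uncertainty [2]. If the bound is unknown, the gain can be adapted [3], and it may be allowed to decrease in order to limit the control effort [4]. The Adaptive Switching-gain based Robust Control (ASRC) of [1], treated also in [5], does this for EL systems, where the uncertainty can grow quadratically with the state. Later designs such as [6], [7] obtain boundedness from leakage terms. Their adaptive laws are different, so their theorems do not apply to ASRC.

### B. Motivation

The stability result for ASRC is [1, Theorem 2]. Its proof examines an inertia-weighted quadratic function separately for rising, falling and frozen gains. It locates the roots of a quartic by Descartes' rule and then appeals to switched-systems theory. Two steps need further justification.

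First, the gain bound [1, (35)] is inferred from boundedness on each interval of rising gains. The bound on such an interval depends on the value of the Lyapunov function at its start. That value can grow in the other two modes, and the estimates for those modes already use [1, (35)].

Second, the boundary layer is treated as a bounded set of errors, although it contains a nontrivial linear subspace.

### C. Contribution

This note proves [1, Theorem 2] for the same controller, with no restriction on its parameters. The idea is to measure the filtered error by its Euclidean norm, truncated at the edge of the boundary layer. The error term then stops changing exactly where the gains stop changing, and no growth has to be accounted for inside the layer. Outside the layer, the Lyapunov function decreases except on one bounded set of errors *and gains*. Both are therefore bounded at once.

Lyapunov functions that are flat in a dead zone are classical; see Peterson and Narendra [8], Slotine and Coetsee [9], and Ilchmann and Ryan [10]. The cancellation for rising gains is the usual one in adaptive control. The use of the quartic term to dominate large errors comes from [1]. What is added here is their combination with the unweighted norm and the bounded exceptional set. No result of [1] is used. Comparisons refer to the arXiv text of [1]; its journal version and the treatment in [5] were not examined.

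### D. Organization and Notations

Section II describes the closed loop and gives the proof. Section III applies it to the mobile robot model of [1], and Section IV concludes.

The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. Relations involving time derivatives hold almost everywhere (a.e.). Two elementary facts about a locally absolutely continuous scalar function $y$ are used:

- **(F1)** $\dot y=0$ a.e. on each level set of $y$.
- **(F2)** If $\dot y\le0$ a.e. where $y>c$, then $\max\{y,c\}$ is nonincreasing.

## II. Controller Analysis

### A. Problem Formulation

The plant is

$$M(q)\ddot q+C(q,\dot q)\dot q+g(q)+f(\dot q)+d_s(t)=\tau,\qquad q\in\mathbb R^n. \tag{1}$$

For some positive constants it has the following properties.

**Property 1:** $M$ is symmetric and $\mu_1I\le M(q)\le\mu_2I$.

**Property 2:** $\|C\|\le C_b\|\dot q\|$, $\|g\|\le g_b$, $\|f\|\le f_b\|\dot q\|$ and $\|d_s\|\le\bar d$.

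The reference $q^d$ has bounded $\dot q^d$ and $\ddot q^d$. All of this is assumed in [1]. To ensure that solutions exist, take $M,C,g,f$ continuous and $d_s,\ddot q^d$ measurable.

Fix a matrix $\Omega$ with $v^T\Omega v\ge\omega\|v\|^2$ for all $v$, where $\omega>0$, and put

$$e=q-q^d,\qquad \xi=[e^T\ \dot e^T]^T,\qquad e_f=\dot e+\Omega e=\Gamma\xi,\qquad \Gamma=[\Omega\ \ I].$$

Write $r=\|e_f\|$ and $x=\|\xi\|$. Then

$$r\le\|\Gamma\|x,\qquad \frac{d}{dt}\|e\|\le r-\omega\|e\|. \tag{2}$$

### B. Adaptive Switching-gain based Robust Control (ASRC)

Let $G$ be positive definite and let $\varpi,\beta,\varsigma,\alpha_0,\dots,\alpha_3>0$. The control law of [1] is

$$\tau=-e-Ge_f-\hat\rho\,\frac{e_f}{\max\{r,\varpi\}},\qquad \hat\rho=\hat\theta_0+\hat\theta_1x+\hat\theta_2x^2+\gamma. \tag{3}$$

The gains start from $\hat\theta_i(t_0)>0$, $\gamma(t_0)>\beta$ and follow one of three modes, with $i=0,1,2$:

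$$\begin{aligned}
&\text{rising:}&&\dot{\hat\theta}_i=\alpha_ix^ir,&&\dot\gamma=\alpha_3r,\\
&\text{falling:}&&\dot{\hat\theta}_i=-\alpha_ix^ir,&&\dot\gamma=-\varsigma\alpha_3x^4,\\
&\text{frozen:}&&\dot{\hat\theta}_i=0,&&\dot\gamma=0.
\end{aligned} \tag{4}$$

They are frozen when $r<\varpi$. When $r\ge\varpi$, they fall if $e^T\dot e\le0$, every $\hat\theta_i>0$ and $\gamma>\beta$; otherwise they rise.

Substitution of (3) into (1) gives

$$M\dot e_f=w-\hat\rho\,\frac{e_f}{\max\{r,\varpi\}}, \tag{5}$$

where

$$w=-e-Ge_f-C\dot q-g-f-d_s-M\ddot q^d+M\Omega\dot e .$$

Since $\|\dot q\|\le x+\sup\|\dot q^d\|$, Properties 1 and 2 give a constant $k$ with

$$\|w\|\le k(1+x^2). \tag{6}$$

The closed-loop state is $z=(e,e_f,\tilde\theta_0,\tilde\theta_1,\tilde\theta_2,\gamma)$, where $\tilde\theta_i=\hat\theta_i-\theta_i^*$. The constants $\theta_i^*$ are the coefficients of the uncertainty bound in [1]. Their values play no role here.

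**Solutions.** The switching rule can produce sliding. Call

- the frozen mode *admissible* if $r\le\varpi$;
- the rising mode *admissible* if $r\ge\varpi$;
- the falling mode *admissible* if $r\ge\varpi$, every $\hat\theta_i\ge0$ and $\gamma\ge\beta$.

A *solution* is a locally absolutely continuous $z$ that satisfies $\dot e=e_f-\Omega e$ and (5), and whose vector of gain rates is a.e. a convex combination of the admissible modes. This includes every classical, Carathéodory and Filippov solution of ASRC.

An equation with a measurable, locally bounded right-hand side has a local Filippov solution from every initial point [11, §7]. Hence solutions exist, and a solution that stays bounded on a finite interval can be prolonged. Solutions are taken to be maximal.

A gain below its floor cannot fall, so (F2) gives

$$\hat\theta_i\ge0,\qquad\gamma\ge\beta \tag{7}$$

at all times. Only states satisfying (7) are considered below.

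### C. Stability Analysis

Following [12, Definition 4.6], the state is *UUB* if there are $b,c>0$ such that, for each $a\in(0,c)$ and some $T=T(a,b)$, the condition $\|z(t_0)\|\le a$ implies $\|z(t)\|\le b$ for $t\ge t_0+T$. The constants must not depend on $t_0$. The property is *global* if one $b$ serves for all $a$.

**Theorem 1.** *Consider (1), (3) and (4) under the assumptions of Section II-A. There is a constant $b_0$, and for every $c>0$ there are constants $b(c)$ and $T(c)$, all independent of $t_0$, such that every solution with $\|z(t_0)\|\le c$ exists for all $t\ge t_0$ and satisfies*

*(a) $\|z(t)\|\le b(c)$ for all $t\ge t_0$;*

*(b) $\|e(t)\|+\|e_f(t)\|\le b_0$ for all $t\ge t_0+T(c)$.*

*Thus $e,e_f,\tilde\theta_i,\gamma$ are UUB, with $c$ arbitrarily large, and $e,e_f$ are globally UUB.*

*Proof.* Where $r\ge\varpi$, put $u=e_f/r$. By (5) and Property 1,

$$\dot r=u^TM^{-1}(w-\hat\rho u)\le\frac{\|w\|}{\mu_1}-\frac{\hat\rho}{\mu_2}.$$

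There $x\ge\varpi/\|\Gamma\|$, so any constant is bounded by a multiple of $x^2$. By (6), there is therefore an $A>0$ such that

$$\mu_2\dot r\le Ax^2-\hat\rho-2\qquad\text{whenever } r\ge\varpi. \tag{8}$$

Let $E=2\varpi/\omega$ and define

$$L=\frac{\mu_2}{2}\max\{r,\varpi\}^2+\max\{\|e\|,E\}+\frac{\hat\theta_0^2}{2\alpha_0}+\frac{\hat\theta_1^2}{2\alpha_1}+\frac{(\hat\theta_2-A)^2}{2\alpha_2}+\frac{\gamma^2}{2\alpha_3}. \tag{9}$$

This function of $z$ is positive and locally Lipschitz, and its sublevel sets are bounded.

Let $\mathcal B=\{r\le\varpi,\ \|e\|\le E\}$. Choose $X\ge2A\|\Gamma\|/(\varsigma\beta)$ so large that $x<X$ on $\mathcal B$, and let

$$\mathcal S=\{r\ge\varpi,\ x\le X,\ \hat\rho\le2AX^2\}.$$

On $\mathcal S$ the gains are nonnegative and $x\ge\varpi/\|\Gamma\|$, so the bound on $\hat\rho$ bounds each gain. Hence $\mathcal S$ is bounded, and $L\le L^*$ on $\mathcal S$ for some constant $L^*$.

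**Step 1: Dissipation.** We show that

$$\dot L\le0\ \text{ outside }\mathcal S,\qquad \dot L\le-\varpi\ \text{ outside }\mathcal S\cup\mathcal B. \tag{10}$$

Since $\dot L$ is affine in the gain rates, it suffices to check each admissible mode. The first term of (9) has derivative $0$ where $r\le\varpi$ and $\mu_2r\dot r$ where $r\ge\varpi$. By (F1), the two expressions agree a.e. where $r=\varpi$.

In the frozen mode only the second term of (9) can change. Its derivative is $0$ in $\mathcal B$. Outside $\mathcal B$ we have $\|e\|>E$, and by (2) the derivative is at most $\varpi-\omega E=-\varpi$.

In the other modes $r\ge\varpi$. By (2) and (8), the first two terms of (9) contribute at most $(Ax^2-\hat\rho-1)r$. Rising gains contribute $(\hat\rho-Ax^2)r$, so

$$\dot L\le-r. \tag{11}$$

Falling gains contribute $(Ax^2-\hat\rho+\gamma)r-\varsigma\gamma x^4$. Since $\beta\le\gamma\le\hat\rho$,

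$$\dot L\le-r+(2Ax^2-\hat\rho)r-\varsigma\beta x^4. \tag{12}$$

Outside $\mathcal S$, either $x>X$ and $2Ax^2r\le2A\|\Gamma\|x^3\le\varsigma\beta x^4$, or $x\le X$ and $\hat\rho>2Ax^2$. In both cases $\dot L\le-r\le-\varpi$. This proves (10).

**Step 2: Proof of (a).** By (10), $\dot L\le0$ wherever $L>L^*$. So (F2) gives

$$L(t)\le\max\{L(s),L^*\}\qquad(t\ge s\ge t_0). \tag{13}$$

Let $L_c$ be the supremum of $L$ over $\|z\|\le c$. The solution stays in the bounded set $\{L\le\max\{L_c,L^*\}\}$. It therefore exists for all $t\ge t_0$, and (a) holds.

**Step 3: Proof of (b).** The errors are bounded on $\mathcal K=\mathcal B\cup\{L\le L^*\}$; let $b_0$ bound $\|e\|+r$ there. Outside $\mathcal K$ we have $\dot L\le-\varpi$, so the solution reaches $\mathcal K$ within time $T(c)=L_c/\varpi$.

It remains to show that it stays in $\mathcal K$. By (13) it cannot leave $\{L\le L^*\}$. Suppose that it lies in $\mathcal B$ at a time $s$ with $L(s)>L^*$. On some interval $[s,s+\delta]$ we have $x<X$ and $z\notin\mathcal S$. On this interval, $r\ge\varpi$ forces $\hat\rho>2AX^2$, and hence $\dot r<0$ by (8). By (F2), $r\le\varpi$ throughout the interval. Then (2) and (F2) give $\|e\|\le E$ there as well. So the solution has no first exit time from the closed set $\mathcal K$, and (b) follows. ∎

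**Remark 1.** Steps 1 and 2 already prove [1, Theorem 2], and Step 3 is a strengthening. The ultimate bounds in [1] also depend on the initial data, through the gain bounds [1, (35)].

For the gains this dependence is unavoidable. Take $n=1$, $M=1$ and $C=g=f=d_s=q^d=0$. Then $e\equiv0$, together with any constant gains $\hat\theta_i>0$, $\gamma>\beta$, is a solution. Hence the full state is not globally UUB in general.

**Remark 2.** Freezing is the only obstruction to a global bound. In $\mathcal B\cap\{L>L^*\}$, Step 3 gives $\dot r<0$ where $r=\varpi$, so by (F1) these times form a null set. The gains and $L$ are then constant, and the solution stays in this set. After time $t_0+T(c)$, therefore, either the whole state lies in the fixed bounded set $\{L\le L^*\}$, or it lies in $\mathcal B$ with constant gains.

**Remark 3.** By (11), an uninterrupted rising phase starting at $t_{in}$ lasts at most $L(t_{in})/\varpi$. This recovers the qualitative point of [1, Theorem 1], that the gains cannot rise forever. The explicit times given there are not claimed here.

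**Special Case:** For $C=0$, the controller of [1] omits $\hat\theta_2$ and uses $\dot\gamma=-\varsigma\alpha_3x^3$ in the falling mode. Theorem 1 holds for this controller too.

Indeed, (6) becomes $\|w\|\le k(1+x)$, so (8) holds with $Ax$ in place of $Ax^2$. In (9), delete the $\hat\theta_2$ term and replace $\hat\theta_1^2$ by $(\hat\theta_1-A)^2$. In the rest of the proof, replace $Ax^2$, $AX^2$ and $x^4$ by $Ax$, $AX$ and $x^3$. The estimate for $x>X$ now reads $2Axr\le2A\|\Gamma\|x^2\le\varsigma\beta x^3$, and nothing else changes.

**Comparison with the existing proof:** The function in [1] contains $\tfrac12e_f^TMe_f$. It can grow inside the boundary layer while the gains are frozen, and that growth can later be passed to the gains. Truncation removes this effect. The Euclidean norm is what makes the truncation fit, because the layer is a sublevel set of $\|e_f\|$ but in general not of $e_f^TMe_f$.

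The matrix $M$ is never differentiated, so skew symmetry of $\dot M-2C$ is not needed. Keeping the term $-\hat\rho r$ in (12), which [1, (36)] discards, replaces both the assumed gain bound and the root analysis. The test on the sign of $e^T\dot e$ is never used.

## III. Application: Nonholonomic Wheeled Mobile Robot

The experiment in [1] is based on the reduced wheel dynamics

$$M_R\ddot q_R+f(\dot q_R)+d_s=\tau,$$

with $M_R$ constant and positive definite. If $f$ and $d_s$ satisfy Property 2, the Special Case applies.

The reference wheel angles in that experiment are $4t+\pi/10$ and $3t+\pi/10$. They are unbounded, so they fall outside the assumption $q^d\in\mathcal L_\infty$ made in [1]. Theorem 1 needs only bounded $\dot q^d$ and $\ddot q^d$, and thus covers these references for the continuous-time model.

## IV. Conclusions

Under Properties 1 and 2 and bounded reference velocity and acceleration, the UUB theorem for ASRC follows from one truncated Lyapunov function that decreases, up to a region where the errors are already small, outside a bounded set. The same function shows that the tracking errors have an ultimate bound independent of the initial errors and gains. The gains are uniformly bounded, with a bound that in general must depend on the initial data.

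## References

[1] S. Roy, S. Basu Roy and I. N. Kar, "Theory and application on adaptive-robust control of Euler-Lagrange systems with linearly parametrizable uncertainty bound," arXiv:1708.01442, 2017.

[2] S. Gutman, "Uncertain dynamical systems: A Lyapunov min-max approach," *IEEE Trans. Autom. Control*, vol. 24, pp. 437–443, 1979.

[3] M. Corless and G. Leitmann, "Adaptive control of systems containing uncertain functions and unknown functions with uncertain bounds," *J. Optim. Theory Appl.*, vol. 41, pp. 155–168, 1983.

[4] F. Plestan, Y. Shtessel, V. Brégeault and A. Poznyak, "New methodologies for adaptive sliding mode control," *Int. J. Control*, vol. 83, pp. 1907–1919, 2010.

[5] S. Roy and I. N. Kar, *Adaptive-Robust Control with Limited Knowledge on Systems Dynamics*, Studies in Systems, Decision and Control, vol. 257. Springer, 2020.

[6] S. Roy, S. Baldi and L. M. Fridman, "On adaptive sliding mode control without a priori bounded uncertainty," *Automatica*, vol. 111, 108650, 2020.

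[7] R. D. Yadav, S. Gupta, A. Sharma, S. Mishra, W. Pan, S. Roy and S. Baldi, "A switched adaptive control framework for aerial manipulators under dynamic transitions," arXiv:2609.24761, 2026.

[8] B. B. Peterson and K. S. Narendra, "Bounded error adaptive control," *IEEE Trans. Autom. Control*, vol. 27, pp. 1161–1168, 1982.

[9] J.-J. E. Slotine and J. A. Coetsee, "Adaptive sliding controller synthesis for non-linear systems," *Int. J. Control*, vol. 43, pp. 1631–1651, 1986.

[10] A. Ilchmann and E. P. Ryan, "Universal λ-tracking for nonlinearly-perturbed systems in the presence of noise," *Automatica*, vol. 30, pp. 337–346, 1994.

[11] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.

[12] H. K. Khalil, *Nonlinear Systems*, 3rd ed. Prentice Hall, 2002.
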